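# Pareto-Optimal Bit Allocation by Pairwise Rate Transfers

Claude

*Autonomous unpublished manuscript*

**Abstract**—In collaborative intelligence (CI), several feature streams may share one bit budget while serving several inference tasks. For an exponential distortion-rate model, Ranjbar Alvar and Bajić described the Pareto set of 2-stream $k$-task systems as a line segment, and used Karush-Kuhn-Tucker conditions to bound that of 3-stream 2-task systems by a polygon. We give one short argument for both results, based on the sign of a derivative and a linear identity. It needs no multipliers, task weights or optimality theorems, and the bound it gives holds for any number of streams and tasks. We recover the segment, restricted to non-negative rates, and the polygon, for solutions whose rates are all positive. A counterexample shows that the published polygon can miss solutions with a zero rate. The same argument gives a corrected bound that covers every Pareto-optimal solution.

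**Index Terms**—bit allocation, collaborative intelligence, multi-objective optimization, Pareto set.

## I. Introduction

Collaborative intelligence (CI) runs the first layers of a neural network on an edge device and the remaining layers in the cloud [2]. If the cut crosses several branches of the network, several feature tensors, or *streams*, have to share the available bits. If the network also serves several tasks, these may disagree on how the bits should be divided. The allocations of interest then form the Pareto set.

Ranjbar Alvar and Bajić [1] modeled each task distortion as a sum of decaying exponentials and stated two main theorems on this set. With two streams, it is the line segment spanned by the single-task optima [1, Thm. 2]. With three streams and two tasks, it lies in a polygon specified by twelve explicit formulas [1, Thm. 4]. The two theorems are obtained by different methods, and the second relies on multi-objective Karush-Kuhn-Tucker (KKT) theory.

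Both follow from one observation: at a Pareto-optimal point, any feasible transfer of rate between two streams must fail to help some task. For the exponential model, this is a linear inequality in the two rates. Adding such inequalities gives the bounds.

The polygon theorem cannot be proved exactly as printed. Its derivation assumes positive rates and treats the remaining cases by clipping, which turns out to be insufficient. We prove it with the published constants for positive rates, and repair it for all other cases. Our contributions, all for the model of [1], are:

- A short, self-contained proof of a bound on the Pareto set for $N$ streams and $k$ tasks (Section IV).
- The exact Pareto set for two streams, including the case where a single-task optimum on the budget line is infeasible (Section IV-A).
- The polygon of [1] for solutions with positive rates, a corrected polygon for all solutions, and a condition on the parameters under which no correction is needed (Section IV-B).
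- A counterexample to the unrestricted statement of [1, Thm. 4] (Section V).

Section II reviews earlier work and Section III fixes the model. Section IV develops the results, Section V gives the example, and Section VI concludes. The proofs are completed in the appendices.

## II. Related Work

The exponential model was applied to multi-task CI in [3], where a weighted sum of task distortions is minimized. The Pareto set itself is studied in [1], which is the closest work to ours. We know of no other proof of its polygon bound.

The derivation in [1] starts from a KKT theorem with strictly positive task weights. It drops the multipliers of the non-negativity constraints, eliminates the budget multiplier, and solves for the ratio of the two weights. The sign of that ratio is then used to reach the twelve formulas, in a step that is only outlined. We keep from [1] the plan of comparing one stream with each of the others and then using the total rate. Our proof differs in three ways: (1) the comparisons come directly from the definition of Pareto optimality, so the KKT theorem and the eliminations are not needed; (2) one identity produces all twelve formulas; (3) solutions that require a zero task weight are covered. Such solutions exist, as [1] notes, but a positive-weight argument does not reach them.

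Weighted sums are the usual route to Pareto sets of convex problems [4]. A recent example is [5], which treats constrained convex-quadratic objectives. The transfer argument used here is also classical. For one objective it underlies Gibbs' lemma [6], and the associated resource allocation literature is surveyed in [7].

For two streams, the segment theorem is an instance of a familiar fact about single-peaked preferences [8], [9]: the efficient points lie between the extreme peaks. The proof in [1] is already elementary and treats four cases. Ours uses the same idea, but obtains one inclusion from the general bound and the other from a single chain of inequalities. The larger simplification is in the polygon theorem.

## III. Preliminaries

### A. Distortion-rate model

An $N\times k$ system has $N\ge2$ streams and $k\ge1$ tasks. As in [1], task $i$ has distortion

$$
D_i(\mathbf R)=\gamma_i+\sum_{j=1}^N\alpha_{i,j}2^{-\beta_{i,j}R_j},\qquad \alpha_{i,j},\beta_{i,j}>0, \tag{1}
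$$

at the rates $\mathbf R=(R_1,\dots,R_N)$. We abbreviate $c_{i,j}=\log_2(\alpha_{i,j}\beta_{i,j})$.

### B. Pareto optimality

For a budget $R_t>0$, the feasible set and the budget plane are

$$
S=\Big\{\mathbf R:\ \sum_jR_j\le R_t,\ \text{all }R_j\ge0\Big\},\qquad
\mathcal P=\Big\{\mathbf R:\ \sum_jR_j=R_t\Big\}.
$$

**Definition 1.** A point $\mathbf R'$ *dominates* $\mathbf R$ if $D_i(\mathbf R')\le D_i(\mathbf R)$ for every $i$, with at least one strict inequality. The points of $S$ that no point of $S$ dominates are *Pareto-optimal*, and they form the *Pareto set*.

## IV. Multi-Stream Multi-Task Systems

Fix a stream $j$. Moving rate from another stream $l$ to $j$ changes $D_i$ with derivative

$$
\frac{\partial D_i}{\partial R_j}-\frac{\partial D_i}{\partial R_l}
=(\ln2)\left(2^{c_{i,l}-\beta_{i,l}R_l}-2^{c_{i,j}-\beta_{i,j}R_j}\right).
$$

The first exponent minus the second equals $-\beta_{i,l}s_{i,l}$, where

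$$
s_{i,l}=R_l+\frac{c_{i,j}-c_{i,l}-\beta_{i,j}R_j}{\beta_{i,l}} \tag{2}
$$

is the *surplus* of stream $l$ over stream $j$, as judged by task $i$. Therefore

$$
\frac{\partial D_i}{\partial R_j}-\frac{\partial D_i}{\partial R_l}\quad\text{has the sign of}\quad -s_{i,l}. \tag{3}
$$

Next we add up surpluses. An *assignment* $\sigma$ for stream $j$ chooses a task $\sigma(l)$ for each $l$ in some set $A\subseteq\{1,\dots,N\}\setminus\{j\}$, possibly empty. It is *complete* if $A$ contains all the other streams. Put

$$
B_j^\sigma=1+\sum_{l\in A}\frac{\beta_{\sigma(l),j}}{\beta_{\sigma(l),l}}>0,\qquad
R_j^\sigma=\frac1{B_j^\sigma}\left(R_t+\sum_{l\in A}\frac{c_{\sigma(l),j}-c_{\sigma(l),l}}{\beta_{\sigma(l),l}}\right). \tag{4}
$$

Whenever $\sum_{l\in A}R_l=R_t-R_j$, summing (2) gives

$$
\sum_{l\in A}s_{\sigma(l),l}=B_j^\sigma\,\big(R_j^\sigma-R_j\big). \tag{5}
$$

The constants (4) determine the bounds

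$$
\begin{aligned}
R_j^{\max}&=\max\big(\{0\}\cup\{R_j^\sigma:\sigma\text{ complete}\}\big),\\
R_j^{\min}&=\min\big(\{R_t\}\cup\{R_j^\sigma:\sigma\text{ complete}\}\big),\\
R_j^{\mathrm{low}}&=\min\{R_j^\sigma:\sigma\text{ any assignment}\},
\end{aligned} \tag{6}
$$

and the boxes

$$
\mathcal C=\prod_j\,[R_j^{\min},R_j^{\max}],\qquad \mathcal C'=\prod_j\,[R_j^{\mathrm{low}},R_j^{\max}].
$$

The empty assignment gives $R_j^\sigma=R_t$, so $\mathcal C\subseteq\mathcal C'$.

**Theorem 1.** In an $N\times k$ system, every Pareto-optimal solution lies in $\mathcal C'\cap\mathcal P$. If all its rates are positive, it lies in $\mathcal C\cap\mathcal P$.

*Proof.* See Appendix A. ∎

### A. Pareto set for 2-stream $k$-task systems

When $N=2$, every assignment is empty or complete, so $\mathcal C'=\mathcal C$. A complete assignment is just a task $i$, and (4) becomes

$$
R_1^i=\frac{c_{i,1}-c_{i,2}+\beta_{i,2}R_t}{\beta_{i,1}+\beta_{i,2}},\qquad R_2^i=R_t-R_1^i. \tag{7}
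$$

These are the single-task optima of [1, Eq. (18)]. By (6), $R_2^{\max}=R_t-R_1^{\min}$ and $R_2^{\min}=R_t-R_1^{\max}$. Thus $\mathcal C\cap\mathcal P$ is the segment joining $(R_1^{\min},R_2^{\max})$ to $(R_1^{\max},R_2^{\min})$.

**Theorem 2.** The Pareto set of a $2\times k$ system is $\mathcal C\cap\mathcal P\cap S$.

*Proof.* See Appendix B. ∎

If all the points (7) are feasible, then $R_1^{\min}=\min_iR_1^i$, $R_1^{\max}=\max_iR_1^i$, and the segment lies in $S$. Theorem 2 is then exactly [1, Thm. 2]. Otherwise the segment in [1] contains infeasible points, and Theorem 2 says that the first coordinates of its endpoints should be clipped to $[0,R_t]$.

### B. Pareto set for 3-stream 2-task systems

Let $N=3$ and $k=2$, and let $l,m$ be the streams other than $j$. For $\sigma(l)=p$ and $\sigma(m)=q$, clearing denominators in (4) gives

$$
R_j^\sigma=\frac{R_t\beta_{p,l}\beta_{q,m}+\beta_{q,m}(c_{p,j}-c_{p,l})+\beta_{p,l}(c_{q,j}-c_{q,m})}
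{\beta_{p,l}\beta_{q,m}+\beta_{p,j}\beta_{q,m}+\beta_{q,j}\beta_{p,l}}. \tag{8}
$$

Take $(j,l,m)$ to be $(1,2,3)$, $(2,3,1)$ or $(3,2,1)$. The choices $(p,q)=(2,2),(1,2),(2,1),(1,1)$ yield, in this order, the values $R_j^{ext1},\dots,R_j^{ext4}$ of [1, Eqs. (31)–(33)]. The terms $0$ and $R_t$ in (6) are the clipping terms of those equations. Hence $\mathcal C\cap\mathcal P$ is precisely the published polygon, and Theorem 1 proves [1, Thm. 4] for solutions with positive rates.

Theorem 1 also shows how to include zero rates. The published upper bounds need no change. Each lower bound must also take into account the four assignments that involve only one other stream:

$$
R_j^{\mathrm{low}}=\min\left\{R_j^{\min},\ \min_{i\in\{1,2\},\ l\ne j}\frac{c_{i,j}-c_{i,l}+\beta_{i,l}R_t}{\beta_{i,j}+\beta_{i,l}}\right\}. \tag{9}
$$

There is a simple test, valid for all $N$ and $k$, which guarantees that this correction is unnecessary.

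**Theorem 3.** If $R_j^{\min}>0$ for every $j$, then all Pareto-optimal solutions have positive rates, and the whole Pareto set lies in $\mathcal C\cap\mathcal P$.

*Proof.* See Appendix C. ∎

Each $R_j^\sigma$ is affine in $R_t$ with positive slope. For fixed surface parameters, the published bound is therefore correct as printed for all sufficiently large budgets.

## V. An Example with a Zero Rate

Consider the $3\times2$ system with $R_t=3$ and

$$
\begin{aligned}
D_1&=16\cdot2^{-R_1}+32\cdot2^{-R_2}+2^{-R_3},\\
D_2&=32\cdot2^{-R_1}+16\cdot2^{-R_2}+2^{-R_3}.
\end{aligned}
$$

All $\beta_{i,j}$ equal $1$, and the rows of $(c_{i,j})$ are $(4,5,0)$ and $(5,4,0)$. Table I lists the constants from (8) and the resulting bounds.

**Table I.** Rate bounds for the example.

| Stream $j$ | Values of (8) | $R_j^{\min}$ | $R_j^{\max}$ |
|---|---|---|---|
| 1 | $2,\ 7/3,\ 8/3,\ 3$ | $2$ | $3$ |
| 2 | $2,\ 7/3,\ 8/3,\ 3$ | $2$ | $3$ |
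| 3 | $-7/3,\ -2,\ -2,\ -5/3$ | $-7/3$ | $0$ |

Every point of $\mathcal C$ has $R_1+R_2\ge4>R_t$, so $\mathcal C$ contains no feasible point. Raising $R_3^{\min}$ to zero does not change this. Yet the Pareto set is not empty, since it contains a minimizer of $D_1+D_2$ on the compact set $S$. Thus [1, Thm. 4] fails here, and the positivity assumption in the second part of Theorem 1 cannot be removed.

In contrast, (9) gives $R_1^{\mathrm{low}}=R_2^{\mathrm{low}}=1$. Together with $R_3^{\max}=0$, this correctly confines the Pareto set to the segment from $(1,2,0)$ to $(2,1,0)$.

## VI. Conclusion

For the exponential distortion-rate model, we derived the Pareto set results of [1] from the sign rule (3) and the identity (5). These give the exact set for two streams and an explicit outer bound for any number of streams and tasks. For three streams and two tasks, the published polygon contains every Pareto-optimal solution with positive rates. Adding four terms to each lower bound makes it valid for all solutions.

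## Appendix A: Proof of Theorem 1

**Theorem.** In an $N\times k$ system, every Pareto-optimal solution lies in $\mathcal C'\cap\mathcal P$. If all its rates are positive, it lies in $\mathcal C\cap\mathcal P$.

*Proof.* Let $\mathbf R$ be Pareto-optimal. Spending unused rate would lower every $D_i$, so $\mathbf R\in\mathcal P$. Also, no feasible transfer has a negative derivative for all tasks, since a small step would then dominate $\mathbf R$. Fix $j$.

*Lower bound.* Let $A=\{l\ne j:R_l>0\}$. Each $l\in A$ can give rate to $j$, so by (3) some task $\sigma(l)$ has $s_{\sigma(l),l}\le0$. By (5), $R_j\ge R_j^\sigma\ge R_j^{\mathrm{low}}$. If all rates are positive, then $\sigma$ is complete and $R_j\ge R_j^{\min}$.

*Upper bound.* If $R_j=0$, then $R_j\le R_j^{\max}$ by (6). Otherwise $j$ can give rate to each $l\ne j$, so by (3) some task $\tau(l)$ has $s_{\tau(l),l}\ge0$. The assignment $\tau$ is complete, and (5) gives $R_j\le R_j^\tau\le R_j^{\max}$. ∎

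## Appendix B: Proof of Theorem 2

**Theorem.** The Pareto set of a $2\times k$ system is $\mathcal C\cap\mathcal P\cap S$.

*Proof.* Since $\mathcal C'=\mathcal C$, Theorem 1 gives one inclusion. For the other, let $\mathbf R\in\mathcal C\cap\mathcal P\cap S$. Any other $\mathbf R'\in S$ gives less rate to some stream, say $R_1'<R_1$. Then $0<R_1\le R_1^{\max}$, so $R_1\le R_1^i$ for some task $i$. By (3) and (5), the function $r\mapsto D_i(r,R_t-r)$ has negative derivative for $r<R_1^i$. As $R_2'\le R_t-R_1'$, we get

$$
D_i(\mathbf R')\ge D_i(R_1',R_t-R_1')>D_i(\mathbf R).
$$

So $\mathbf R'$ does not dominate $\mathbf R$. ∎

## Appendix C: Proof of Theorem 3

**Theorem.** If $R_j^{\min}>0$ for every $j$, then all Pareto-optimal solutions have positive rates, and the whole Pareto set lies in $\mathcal C\cap\mathcal P$.

*Proof.* Suppose a Pareto-optimal $\mathbf R$ has a zero rate. Among its zero-rate streams, choose $j$ with the smallest $c_{1,j}$. Take $\sigma$ from the lower bound in Appendix A, and complete it by assigning task 1 to every other zero-rate stream $l$. For these streams, (2) gives $s_{1,l}=(c_{1,j}-c_{1,l})/\beta_{1,l}\le0$. No term of the sum in (5) is positive, so $R_j^{\min}\le R_j^\sigma\le R_j=0$, a contradiction. Hence all rates are positive, and Theorem 1 applies. ∎
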